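# Which Pairwise Ridge Regressions Have Shortcuts? A Classification of Label Patterns and Exact Zero-Shot Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker kernel ridge regression and two-step kernel ridge regression can both be trained in cubic time on a complete label matrix. Stock et al. (2016) credited the two-step method with two further advantages: it tolerates certain missing labels, and it has shortcuts for zero-shot cross-validation. We determine the extent of both.

First, we classify all block patterns of missing labels, for both methods. Either the model is a sum of polylogarithmically many separable models and can be trained in almost matrix multiplication time, or the pattern is *universal*. A universal pattern on an $n\times n$ label matrix can require $n^{2-o(1)}$ separable terms. It is as hard as arbitrary missing labels, and at least as hard as sparse linear systems with $n^{2-o(1)}$ nonzero entries. For the Kronecker method, every incomplete pattern is universal, including a single missing rectangle. For the two-step method, the tractable patterns are exactly the *signed staircases*, a class that strictly contains monotone missing data.

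Second, we show that the advantage in cross-validation is at most polylogarithmic. All zero-shot leave-one-out predictions of the Kronecker model can be computed exactly in $O(n^3\log^2 n)$ operations instead of $O(n^5)$, and to high precision in almost matrix multiplication time.

## 1. Introduction to the cost of pairwise prediction

Drug–target screens, rating tables and ecological networks all attach labels to pairs of objects. One usually wants to predict the label of an unmeasured pair, often one in which neither object has been seen before. There are quadratically many pairs, so kernel methods are practical here only when they exploit the product structure.

We call the first object an instance and the second a task. There are $m$ instances and $q$ tasks, and we put $n=\max(m,q)$. They come with kernels $k$ and $g$, Gram matrices $K$ and $G$, and a label matrix $Y\in\mathbb R^{m\times q}$. Let $\mathbf k$ and $\mathbf g$ contain the kernel values between a test pair $(d,t)$ and the training objects. If all labels are known, Kronecker kernel ridge regression (KRR) and two-step KRR both predict $\mathbf k^\top A\mathbf g$, where, respectively,

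$$KAG+\lambda A=Y,\qquad (K+\lambda_dI)A(G+\lambda_tI)=Y. \tag{1}$$

Each system has $mq$ unknowns and can be solved in $O(n^3)$ operations.

The two-step method is due to Pahikkala et al. (2014) and Romera-Paredes and Torr (2015). Stock et al. (2016) argued for it on computational grounds. They noted that it remains easy to use on some incomplete label matrices, where the Kronecker model needs an iterative solver. They also gave shortcuts for cross-validation and online updating, and held that these have no counterpart for the Kronecker model. Their zero-shot cross-validation of that model takes order $n^5$ operations, and it did not finish in three days on a $664\times445$ dataset. Neither limitation of the Kronecker model was proved.

In this work we show that the first limitation is real and the second is not. The main theorem decides, for each method and each block pattern of missing labels, whether training has a shortcut or is as hard as the unrestricted problem. We then write the Kronecker model on complete data as a short sum of two-step models with imaginary regularization parameters, which lets it inherit their shortcuts.

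Section 2 introduces label patterns and reviews earlier work. Section 3 defines the methods on incomplete data and states the classification. Section 4 proves its negative half. Section 5 proves its positive half and derives the algorithms for cross-validation and updating.

## 2. The different label patterns in pairwise learning

We use the four prediction settings of Stock et al. (2016). In Setting A both objects of the test pair occur in the training data. In Setting B the instance is new, in Setting C the task is new, and in Setting D, the zero-shot setting, both are new.

Let $\Omega$ be the set of labeled pairs. A *pattern* is a fixed 0/1 matrix $P$. We say that $\Omega$ *follows* $P$ if each instance can be assigned to a row of $P$, and each task to a column, so that a pair lies in $\Omega$ exactly when the corresponding entry is 1. Some rows and columns may stay unused. Four kinds of pattern will matter.

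- **Complete patterns.** The ones of $P$ form a submatrix.
- **Almost zero-shot learning.** Here $P=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The auxiliary tasks are fully labeled, and the target tasks are labeled on only some instances.
- **Separate datasets.** Here $P$ is the identity matrix $I_r$. There are $r$ complete datasets, linked only through the kernels.
- **Signed staircases.** There are nonzero reals $x_i,y_j$ such that
$$P_{ij}=1\iff |x_i|<|y_j|\ \text{ or }\ x_i=y_j .$$

With positive numbers, the last definition gives the ordinary staircases, whose rows have nested supports. These include the first two kinds. Signs add patterns such as $I_2$ and

$$\begin{pmatrix}1&0&1&1\\0&1&1&1\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

For incomplete data, current methods combine an iterative solver with fast multiplication by a submatrix of $G\otimes K$ (Airola and Pahikkala, 2018; Viljanen et al., 2022; Lin et al., 2025). Ordinary staircases are classically convenient, both as monotone missing data (Anderson, 1957) and in tensor product interpolation (Dyn and Floater, 2014). We know of no earlier classification of patterns.

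Linear matrix equations with two terms have efficient direct solvers, while none is known for general equations with more terms (Simoncini, 2016). This does not decide our question, because the coefficients that arise from missing labels are blocks of the same two Gram matrices. Indeed, a signed staircase may couple arbitrarily many unknown matrices and still be easy.

Our notion of hardness follows Kyng and Zhang (2017), who reduced general linear systems to structured ones. For systems with $s$ nonzero entries and polynomial condition number, the best bound we know is $s^{2+o(1)}$, in arithmetic operations and now also in bit operations (Kelner, 2026). Bafna and Vyas (2021) conjecture a closely related quadratic barrier.

For cross-validation, Stock et al. (2016, 2020) give leave-one-out formulas for two-step KRR in all four settings. The first of these papers also covers Kronecker KRR, in Setting A only.

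## 3. Ridge-regression-based methods with missing labels

Spaces of matrices carry the Frobenius inner product, and $\|\cdot\|$ is the operator norm. We identify $B\otimes A$ with the map $X\mapsto AXB^\top$. A sum of $r$ such maps is said to have *$r$ terms*.

We count arithmetic operations on real numbers, including square roots. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inversion, Cholesky factorization and QR factorization then have the same cost (see Demmel et al., 2007).

### 3.1 Kronecker and two-step kernel ridge regression

The two systems in (1) have the positive definite matrices

$$\Gamma^{\rm KK}=G\otimes K+\lambda I,\qquad \Gamma^{\rm TS}=(G+\lambda_tI)\otimes(K+\lambda_dI).$$

For either choice of $\Gamma$, training on $\Omega$ means minimizing

$$\langle A,\Gamma A\rangle-2\langle A,Y\rangle \tag{2}$$

over matrices $A$ supported on $\Omega$. For $\Gamma^{\rm KK}$ this is ordinary KRR on the labeled pairs. For $\Gamma^{\rm TS}$ it is kernel least squares with the product kernel that Stock et al. (2016, Theorem 3) associate with the two-step method. We take this as the definition of two-step KRR on incomplete data.

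The *training map* $\mathcal T=\mathcal T_\Omega(\Gamma)$ sends $Y$ to the minimizer. It is the inverse of the principal submatrix $\Gamma_\Omega$, padded with zeros. The Schur complement formula gives

$$\mathcal T_{\Omega^c}(\Gamma^{-1})=\Gamma-\Gamma\,\mathcal T_\Omega(\Gamma)\,\Gamma . \tag{3}$$

For $\kappa\ge2$, a training problem is *$\kappa$-bounded* if $\|K\|,\|G\|\le\kappa$ and its regularization parameters lie in $[1/\kappa,\kappa]$. Algorithms are given $\kappa$.

### 3.2 Tractable and universal patterns

We compare training problems with a class of systems that contains all sparse systems and all pairwise problems with missing labels.

**Definition 1.** A *sandwich map* of order $\nu\ge2$ is an invertible map

$$\mathcal S(X)=\mathcal S_2\big(C_1\,\mathcal S_1(X)\,C_2^\top\big)$$

on $\mathbb R^{u\times u}$, where $u\le\nu$ and $C_1,C_2\in\mathbb R^{\nu\times\nu}$. The linear maps $\mathcal S_1:\mathbb R^{u\times u}\to\mathbb R^{\nu\times\nu}$ and $\mathcal S_2:\mathbb R^{\nu\times\nu}\to\mathbb R^{u\times u}$ each have at most $\nu^2$ nonzero matrix entries. The map is *$\kappa$-bounded* if $\|\mathcal S^{-1}\|$ and the absolute values of all entries of $\mathcal S_1,\mathcal S_2,C_1,C_2$ are at most $\kappa$.

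For $\varepsilon\in(0,1/2)$, write $N=\log(\kappa/\varepsilon)\log(1/\varepsilon)$.

**Definition 2.** Fix one of the two methods.

- A pattern $P$ is *tractable* if every $\kappa$-bounded training problem that follows $P$ has, for every $\varepsilon$, a map $\mathcal T'$ with $O(N)$ terms such that
$$(1-\varepsilon)\mathcal T\preceq\mathcal T'\preceq(1+\varepsilon)\mathcal T,$$
and $\mathcal T'$ can be found and applied in $O(n^\omega N)$ operations.

- A pattern $P$ is *universal* if the following holds for every $\kappa$-bounded sandwich map $\mathcal S$ of order $\nu$ and every $\delta\in(0,1/2)$. In $\nu^{\omega+o(1)}$ operations one can construct a training problem that follows $P$, with $\nu\le n\le\nu e^{O(\sqrt{\log\nu})}$, and maps $\mathcal D,\mathcal E,\mathcal F$ with $O(1)$ terms, such that
$$\|\mathcal D\,\mathcal T\mathcal E+\mathcal F-\mathcal S^{-1}\|\le\delta .$$
The training problem is $(\nu\kappa/\delta)^{O(1)}$-bounded, and the three maps have norms $(\nu\kappa/\delta)^{O(1)}$.

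**Theorem 1 (Classification).** *For Kronecker KRR, complete patterns are tractable and all other patterns are universal. For two-step KRR, signed staircases are tractable and all other patterns are universal.*

Theorems 2, 3 and 4 together prove this statement, and Corollary 1 shows that no pattern is both tractable and universal. Table 1 summarizes the outcome.

*Table 1: The classification of label patterns.*

| Pattern | Kronecker KRR | Two-step KRR |
|---|---|---|
| Complete | tractable | tractable |
| Incomplete signed staircase, such as almost zero-shot learning or two separate datasets | universal | tractable |
| Any other, such as three separate datasets | universal | universal |

## 4. Theoretical considerations

In this section we prove universality. Fix $\mathcal S$ and $\delta$, and call a quantity *moderate* if it is at most $(\nu\kappa/\delta)^{O(1)}$. A map $\mathcal M$ *simulates* $\mathcal N$ with a given error if $\mathcal D\mathcal M\mathcal E+\mathcal F$ is that close to $\mathcal N$, for maps $\mathcal D,\mathcal E,\mathcal F$ with $O(1)$ terms and moderate norms.

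We will chain a bounded number of simulations. The error in each link is multiplied by norms that were fixed in earlier links. It therefore suffices that each link can attain any prescribed error whose reciprocal is moderate. For this we use

$$\|(Q+E)^{-1}-Q^{-1}\|\le\|Q^{-1}\|^2\|E\|\qquad(Q\succ0,\ E\succeq0). \tag{4}$$

### 4.1 From sandwich maps to a sum of eight squares

Two classical results are needed.

- Behrend (1946): for $a\ge2$ there is an injection $\beta:\{1,\dots,a\}\to\{0,\dots,H-1\}$, with $H\le ae^{O(\sqrt{\log a})}$, such that $\beta(s)+\beta(s')=2\beta(s'')$ only when $s=s'=s''$. It can be listed in $a^{1+o(1)}$ steps.
- Beneš (1964) and Waksman (1968): every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations, each of which flips one fixed bit in some strings and fixes the other strings. The factors can be found in $O(\ell2^\ell)$ steps.

The first lemma places an entrywise product inside a matrix product. The use of progression-free sets for such a purpose goes back to Ruzsa and Szemerédi (1978) and Coppersmith and Winograd (1990).

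**Lemma 1.** *For $W\in\mathbb R^{a\times b}$ with $a,b\ge2$, the entrywise product $X\mapsto W\circ X$ is a composition of three left multiplications and $O(\log b)$ two-term maps that permute entries. The coefficient matrices have dimensions at most $ae^{O(\sqrt{\log a})}+b$, and their entries are $0$, $1$ or entries of $W$.*

**Proof.** Put $h=2H+b$. Index the rows of $\mathbb R^{h\times b}$ by $\mathbb Z_h$ and the columns by $0,\dots,b-1$. Define

$$E_1e_s=e_{\beta(s)},\qquad E_2e_s=e_{2\beta(s)},\qquad \widehat W=\sum_{s,j}W_{sj}\,e_{2\beta(s)+j}\,e_{\beta(s)+j}^\top .$$

Distinct pairs $(s,j)$ give distinct positions in $\widehat W$.

Let $\mathcal H$ move entry $(i,j)$ to $(i+j,j)$. For each binary digit $k$, consider the map that shifts cyclically by $2^k$ those columns whose index has digit $k$ equal to 1. It has two terms, one for the shifted columns and one for the rest. The product of these maps is $\mathcal H$, and $\mathcal H^{-1}$ factors in the same way.

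We claim that

$$W\circ X=E_2^\top\,\mathcal H^{-1}\big(\widehat W\,\mathcal H(E_1X)\big).$$

Take $X=e_se_j^\top$. Then $\mathcal H(E_1X)=e_{\beta(s)+j}e_j^\top$. Applying $\widehat W$ and $\mathcal H^{-1}$ gives

$$\sum_{(s',j'):\ \beta(s')+j'=\beta(s)+j}W_{s'j'}\,e_{\beta(s)+\beta(s')}\,e_j^\top .$$

The matrix $E_2^\top$ removes every summand except the one with $s'=s$, and hence $j'=j$. The result is $W_{sj}e_se_j^\top$. ∎

**Lemma 2.** *We have $\mathcal S=\Phi_T\cdots\Phi_1$, where $2\le T=O(\log^2\nu)$ and each $\Phi_t$ has at most two terms. The coefficient matrices have moderate norms and dimensions at most $\nu e^{O(\sqrt{\log\nu})}$. All partial products $\Phi_t\cdots\Phi_s$ have moderate norm.*

**Proof.** The middle factor of $\mathcal S$ has one term, so it suffices to treat a sparse factor $\mathcal S_1$ or $\mathcal S_2$. Let $M$ be a power of two with $2\nu\le M<4\nu$. Number the positions of an $M\times M$ matrix by $\ell=2\log_2M$ bits, half for the row and half for the column. Let $\pi_k$ flip bit $k$. It permutes either rows or columns, so it has one term. A *layer* is a map

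$$X\mapsto W_1\circ X+W_2\circ\pi_k(X).$$

By the Beneš theorem, any permutation of positions takes $O(\ell)$ layers with 0/1 coefficients.

Give each input coordinate an interval of positions. Its length is the least power of two (possibly 1) that is at least the number of nonzero entries using that coordinate. The total length is at most $3\nu^2\le M^2$. Place the intervals in order of decreasing length, so that each starts at a multiple of its length. Do the same, separately, for the output coordinates. The sparse factor is then computed as follows.

1. Pad the input with zeros and permute each coordinate to the start of its interval.
2. Copy it over the interval by repeated doubling.
3. Multiply the copies by the nonzero matrix entries, and all unused positions by zero.
4. Permute each product into the interval of its output coordinate.
5. Sum each interval into its first position along a binary tree.
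6. Permute these sums into the output positions and crop.

Steps 2 and 5 take $\ell$ layers each, one per bit, because the intervals are aligned. There are thus $O(\ell)$ layers. Each has norm at most 2, except that of step 3, which has norm at most $\kappa$. Any run of whole layers has norm at most $\kappa2^{O(\ell)}$, which is moderate.

To implement a layer, stack $X$ above $\pi_k(X)$, apply Lemma 1, and multiply on the left by $(I\ \ I)$. This takes $O(\log\nu)$ maps. All but five permute entries, and those five have moderate norm. A partial product of all the maps consists of whole layers and at most two partial layers, so its norm is moderate. ∎

**Lemma 3.** *There are matrices $A_1,\dots,A_8$ and $B_1,\dots,B_8$, of moderate norm and dimensions at most $\nu e^{O(\sqrt{\log\nu})}$, such that*

$$\langle W,\mathcal QW\rangle=\sum_{k=1}^8\|A_kWB_k^\top\|_F^2$$

*defines a positive definite map $\mathcal Q$. Its inverse has moderate norm and simulates $\mathcal S^{-1}$ exactly.*

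**Proof.** We first store all intermediate results in one matrix. This is a version of the clock construction that Harrow et al. (2009) use for matrix inversion.

Write $\Phi_t(X)=\sum_{r=1}^2P_{tr}XQ_{tr}^\top$. Consider block matrices $X\in\mathbb R^{a\times b}$ with block indices in $\mathbb Z_T=\{0,\dots,T-1\}$, where $X_{tt}$ has the size of the input of $\Phi_{t+1}$. Let $P_r$ have the blocks $P_{tr}$ in positions $(t\bmod T,\,t-1)$, and define $Q_r$ likewise. Let $J,J'$ be identity matrices with block 0 set to zero. Let $D,D'$ be block diagonal with $tI$ in block $t$. Put

$$\mathcal L_0(X)=P_1XQ_1^\top+P_2XQ_2^\top-JXJ',\qquad \mathcal L(X)=\mathcal L_0(X)+\theta(DX-XD'),$$

where $\theta\ge\|\mathcal L_0\|+1$ is moderate.

The map $\mathcal L$ preserves the block diagonal matrices and their orthogonal complement. On the complement, its last part multiplies block $(t,t')$ by $\theta(t-t')$, so $\|\mathcal L(X)\|_F\ge\|X\|_F$. On the diagonal, the equation $\mathcal L(X)=R$ reads

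$$X_{tt}=\Phi_t(X_{t-1,t-1})-R_{tt}\quad(1\le t<T),\qquad \Phi_T(X_{T-1,T-1})=R_{00}.$$

Substitution gives

$$\mathcal S(X_{00})=R_{00}+\sum_{t=1}^{T-1}\Phi_T\cdots\Phi_{t+1}(R_{tt}).$$

By Lemma 2, $\mathcal L^{-1}$ exists and has moderate norm. If only the block $R_{00}$ is nonzero, then $X_{00}=\mathcal S^{-1}(R_{00})$.

Next we separate the five terms of $\mathcal L(X)=\sum_{r=1}^5L_rXM_r^\top$. Let $W\in\mathbb R^{6a\times2b}$ have $a\times b$ blocks $W_{rc}$, with $0\le r\le5$ and $c\in\{0,1\}$, and put $M_0=0$. Define $\mathcal A(W)$ to be the list of eight matrices

$$\big(W_{r0}-L_rW_{00}\big)_{r=1}^5\ \text{(stacked vertically)},\qquad W_{r1}-W_{r0}M_r^\top\ \ (0\le r\le5),\qquad \sum_{r=0}^5W_{r1}.$$

The first and last are left multiples of one block column. The other six are right multiples of one block row. Hence each has the form $A_kWB_k^\top$.

Suppose $\mathcal A(W)$ is prescribed. The first seven matrices express every block in terms of $W_{00}$, and the eighth then determines $\mathcal L(W_{00})$. Thus $\mathcal A$ is bijective and $\|\mathcal A^{-1}\|$ is moderate. Take $\mathcal Q=\mathcal A^\top\mathcal A$. The solution of $\mathcal A(W)=(0,\dots,0,R)$ is $W=\mathcal Q^{-1}(A_8^\top RB_8)$, and it satisfies $W_{00}=\mathcal L^{-1}(R)$. Inserting and extracting blocks are one-term maps, so $\mathcal Q^{-1}$ simulates $\mathcal S^{-1}$. ∎

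All matrices above can be written down in $\nu^{2+o(1)}$ operations. The remaining constructions add a bounded number of matrix products, inversions and factorizations.

### 4.2 Universality for Kronecker kernel ridge regression

The idea is to give $K$ and $G$ eight widely separated eigenvalues. The ridge term then pairs each eigenspace of $K$ with just one eigenspace of $G$, and each such pair produces one square of Lemma 3.

**Theorem 2 (Kronecker KRR).** *Every incomplete pattern is universal for Kronecker KRR.*

**Proof.** An incomplete pattern has entries $P_{ij}=P_{i'j'}=1$ and $P_{ij'}=0$. Up to permutations, it therefore contains the almost zero-shot pattern or $I_2$. A training set that follows a submatrix of $P$ also follows $P$, so these two cases suffice.

*One missing rectangle.* Stack the $A_k$ vertically into $\bar A$ and the $B_k$ into $\bar B$. For unit vectors $x,y$, the choice $W=xy^\top$ gives

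$$\|\mathcal Q^{-1}\|^{-1}\le\|\bar Ax\|^2\|\bar By\|^2 .$$

Hence $\bar A$ and $\bar B$ have full column rank, and their least singular values have moderate reciprocals.

Let $0<\eta<1$. Let $\Delta$ be diagonal with value $\eta^k$ on the rows of $A_k$, and $\Delta'$ diagonal with value $\eta^{-k}$ on the rows of $B_k$. Take full QR factorizations

$$\Delta\bar A=U\begin{pmatrix}R\\0\end{pmatrix},\qquad \Delta'\bar B=V\begin{pmatrix}R'\\0\end{pmatrix},$$

and define

$$K=U^\top\Delta^4U,\qquad G=V^\top\Delta'^4V,\qquad \Gamma=G\otimes K+I .$$

The missing labels form the top left $6a\times2b$ rectangle.

A matrix $Z$ supported on this rectangle has top left block $RWR'^\top$ for a unique $W$. Block $(k,l)$ of $UZV^\top$ is then $\eta^{k-l}A_kWB_l^\top$. In these coordinates, $\Gamma$ multiplies block $(k,l)$ by $1+\eta^{4(k-l)}$. Therefore

$$\langle Z,\Gamma^{-1}Z\rangle=\sum_{k,l=1}^8\frac{\|A_kWB_l^\top\|_F^2}{\eta^{2(k-l)}+\eta^{-2(k-l)}}=\big\langle W,(\tfrac12\mathcal Q+\mathcal R)W\big\rangle ,$$

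where the terms with $k\ne l$ give $0\preceq\mathcal R\preceq\eta^2\|\bar A\|^2\|\bar B\|^2I$. With $\Psi=R'\otimes R$, this says

$$\Psi^{-1}\big((\Gamma^{-1})_{\Omega^c}\big)^{-1}\Psi^{-\top}=(\tfrac12\mathcal Q+\mathcal R)^{-1}.$$

By (4), the right side differs from $2\mathcal Q^{-1}$ by at most $4\eta^2\|\mathcal Q^{-1}\|^2\|\bar A\|^2\|\bar B\|^2$. The factor multiplying $\eta^2$ does not depend on $\eta$, so a moderate $1/\eta$ attains the required error. The norms of $K$, $G$, their inverses and $\Psi^{-1}$ are then moderate. By (3), $\mathcal T_\Omega(\Gamma)$ simulates $\mathcal Q^{-1}$, and hence $\mathcal S^{-1}$.

*Two separate datasets.* Let $\mathcal I\times\mathcal J$ be the missing rectangle. Make a copy of each task outside $\mathcal J$, with the same kernel values, and move the labels of the instances in $\mathcal I$ to these copies. The new training set follows $I_2$. The task Gram matrix stays positive semidefinite, and $\Gamma_\Omega$ is unchanged up to relabeling. The relabeling moves one block, so it has $O(1)$ terms. ∎

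### 4.3 Universality for two-step kernel ridge regression

Define

$$P_*=\begin{pmatrix}1&1&0\\1&0&0\\0&0&1\end{pmatrix}.$$

The *obstructions* are $P_*$, $I_3$ and their complements, up to permutations of rows and columns. The complement exchanges zeros and ones. This family is closed under transposition.

**Lemma 4.** *A pattern with no obstruction as a submatrix is a signed staircase.*

**Proof.** We use induction on the number of rows and columns, allowing empty matrices. If the supports of the rows are nested, $P$ is an ordinary staircase. Otherwise two rows and two columns form $I_2$. The *type* of a row is its pair of entries in these two columns, and the type of a column is its pair of entries in these two rows. Call the types 10 and 01 *mixed*.

A further row and column give a submatrix

$$\begin{pmatrix}1&0&v_1\\0&1&v_2\\w_1&w_2&z\end{pmatrix}.$$

The following rules hold.

1. If both types are 00, then $z=0$, since $z=1$ gives $I_3$.
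2. If one type is 00 and the other is mixed, then $z=0$, since $z=1$ gives $P_*$.
3. If the types are mixed and equal, then $z=1$, since $z=0$ gives $P_*$.

Apply these rules to the complement of $P$, with the two chosen columns exchanged. We find that $z=1$ if one type is 11 and the other is 11 or mixed, and that $z=0$ if the types are mixed and different. All the rules also hold for the chosen rows and columns, by the definition of type.

Order the rows as 11, mixed, 00 and the columns as 00, mixed, 11. Then

$$P=\begin{pmatrix}P'&\mathbf 1&\mathbf 1\\0&C&\mathbf 1\\0&0&P''\end{pmatrix},$$

where $\mathbf 1$ is a block of ones and $C$ has a one exactly where the types agree. By induction, $P'$ and $P''$ are signed staircases. Scale their numbers to absolute values below 1 and above 1, respectively. Assign $+1$ and $-1$ to the two mixed types. ∎

**Theorem 3 (Two-step KRR).** *Every pattern that is not a signed staircase is universal for two-step KRR.*

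**Proof.** By Lemma 4 it suffices to treat the obstructions. Note that $\widetilde G\otimes\widetilde K$ is a moderately bounded $\Gamma^{\rm TS}$ whenever the two factors are positive definite and they and their inverses have moderate norm.

*The pattern $P_*$.* Take $K,G,\Gamma$ and $\mathcal T$ from the first case of Theorem 2. Let $\Pi=\Pi_{\mathcal J}\otimes\Pi_{\mathcal I}$ be the coordinate projection onto the missing rectangle. As in Wilson et al. (2014), we replace missing labels by very noisy ones and put $\Theta=\Gamma+\tau\Pi$.

Since $\Pi\mathcal T=0$ and $(I-\Pi)\Gamma\mathcal T=I-\Pi$, we have $\Theta\mathcal T-I=\Pi(\Gamma\mathcal T-I)$. The inequality $\Theta\succeq I+\tau\Pi$ gives $\|\Theta^{-1}\Pi\|\le\tau^{-1/2}$. Together with $\|\mathcal T\|\le1$, this yields

$$\|\mathcal T-\Theta^{-1}\|\le(1+\|\Gamma\|)\,\tau^{-1/2}.$$

So $\Theta^{-1}$ simulates $\mathcal T$ for a moderate $\tau$. Write $\Theta=\sum_{k=1}^3G_k\otimes K_k$ with

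$$(K_1,G_1)=(K,G),\qquad(K_2,G_2)=(\tau\Pi_{\mathcal I},\Pi_{\mathcal J}),\qquad(K_3,G_3)=(I,I).$$

For $0<\zeta<1$, choose square matrices with $L_kL_k^\top=\zeta^{k-2}K_k$ and $M_lM_l^\top=\zeta^{l-2}G_{4-l}$. Define

$$L=\begin{pmatrix}I&0&0\\0&I&0\\L_1&L_2&L_3\end{pmatrix},\qquad M=\begin{pmatrix}I&0&0\\0&I&0\\M_1&M_2&M_3\end{pmatrix},$$

and put $\widetilde K=LL^\top$ and $\widetilde G=MM^\top$. The matrices $K_3$ and $G_1$ have inverses of moderate norm. Hence $\widetilde K$, $\widetilde G$ and their inverses have moderate norm when $1/\zeta$ is moderate. Let the labeled blocks be those of $P_*$.

The matrix $\widetilde G\otimes\widetilde K$ is the covariance of $X=LZM^\top$, where $Z$ has independent standard Gaussian entries. The labeled blocks of $X$ are

$$X_{11}=Z_{11},\qquad X_{12}=Z_{12},\qquad X_{21}=Z_{21},\qquad X_{33}=\sum_{k,l}L_kZ_{kl}M_l^\top .$$

The training map, compressed to block $(3,3)$, is the inverse of the conditional covariance of $X_{33}$ given the other three. This covariance is

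$$\sum_{k+l\ge4}\zeta^{k+l-4}\,G_{4-l}\otimes K_k .$$

The terms with $k+l=4$ sum to $\Theta$. The others are positive semidefinite, with norm at most $\zeta$ times a moderate quantity independent of $\zeta$. By (4), the training map simulates $\Theta^{-1}$.

*The pattern $I_3$.* In the problem just built, copy the first group of tasks and move block $(2,1)$ to the copy. The labeled set now follows $I_3$, and its covariance matrix is unchanged up to relabeling. Use the enlarged $\widetilde G$, which is positive semidefinite, as the task Gram matrix. Adding $\lambda_tI$ changes the covariance by a positive semidefinite matrix of norm at most $\lambda_t\|\widetilde K\|$. By (4), a moderate $1/\lambda_t$ suffices.

*The complements.* The inverse of a two-step matrix is again a Kronecker product of positive definite matrices. Apply (3) with $(\Gamma,\Omega)$ replaced by $(\Gamma^{-1},\Omega^c)$. It shows that $\mathcal T_{\Omega^c}(\Gamma^{-1})$ simulates $\mathcal T_\Omega(\Gamma)$ exactly. ∎

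### 4.4 Consequences of universality

**Corollary 1.** *Let $P$ be universal for one of the methods.*

1. *For some constant $c$, there are $n^c$-bounded training problems following $P$, with $n$ arbitrarily large, for which every map within $n^{-c}$ of $\mathcal T$ has at least $n^{2-o(1)}$ terms. In particular, $P$ is not tractable.*
2. *Let $\gamma\ge\omega$. Suppose that polynomially bounded problems following $P$ can be trained to any inverse polynomial accuracy in $n^{\gamma+o(1)}$ operations. Then the same holds for both methods and every set $\Omega$. Moreover, every linear system with $s$ nonzero entries, whose matrix and inverse have norm $s^{O(1)}$, can be solved to inverse polynomial accuracy in $s^{\gamma/2+o(1)}$ operations.*

**Proof.** For the first part, let $\mathcal S$ be transposition of $\nu\times\nu$ matrices and take $\delta=1/4$. Suppose an $r$-term map is within $1/(4\|\mathcal D\|\|\mathcal E\|)$ of $\mathcal T$. It yields a map with $r'=O(r+1)$ terms within $1/2$ of transposition in operator norm, and hence within $\nu/2$ in Frobenius norm.

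Rearrange the entries of these $\nu^2\times\nu^2$ matrices so that $B\otimes A$ becomes $\operatorname{vec}(B)\operatorname{vec}(A)^\top$ (Van Loan and Pitsianis, 1993). The approximating map now has rank at most $r'$, while transposition becomes a permutation matrix. Their squared Frobenius distance is at least $\nu^2-r'$. Thus $r'\ge3\nu^2/4$.

For the second part, pad the problem so that $m=q=n$. The map $\Pi_\Omega\Gamma^{\rm KK}\Pi_\Omega+\Pi_{\Omega^c}$ is a sandwich map of order $2n$. Indeed, take

$$\mathcal S_1(X)=\operatorname{diag}(\Pi_\Omega X,X),\qquad C_1=\operatorname{diag}(K,I),\qquad C_2=\operatorname{diag}(G,I),$$

and let $\mathcal S_2$ add the two diagonal blocks with entrywise weights. The two-step case is the same, with $K+\lambda_dI$ and $G+\lambda_tI$. A nonsingular matrix with $s$ nonzero entries, padded with an identity, is a sandwich map of order $2\lceil\sqrt s\rceil$. Now apply Definition 2. ∎

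All universal patterns therefore have the same complexity exponent, up to the cost of matrix multiplication. A cubic algorithm for almost zero-shot Kronecker KRR would solve polynomially conditioned sparse systems in $s^{3/2+o(1)}$ operations. Any exponent below 4 would break the quadratic barrier for such systems.

## 5. Efficient algorithms for the tractable cases

All approximate algorithms in this section rest on one quadrature rule. Resolvent integrals for two-term equations are classical (Rosenblum, 1956), and so is the use of quadrature to obtain inverses with few Kronecker terms (Grasedyck, 2004). For cross-validation we also use the fact that the same rule serves every held-out subproblem.

### 5.1 Training on tractable patterns

**Lemma 5.** *Let $0<\alpha\le\beta$ and $0<\varepsilon<1/2$. There are $h>0$ and $O(\log(\beta/(\alpha\varepsilon))\log(1/\varepsilon))$ positive nodes $u_k$ such that*

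$$c(\sigma)=\frac{2h}{\pi}\sum_k\frac{\sigma u_k}{\sigma^2+u_k^2}$$

*satisfies $0\le c\le1+\varepsilon$ on $(0,\infty)$ and $|c-1|\le\varepsilon$ on $[\alpha,\beta]$. For all $\sigma,\rho>0$,*

$$\frac h\pi\operatorname{Re}\sum_k\frac{u_k}{(\sigma+\mathrm iu_k)(\rho-\mathrm iu_k)}=\frac{c(\sigma)+c(\rho)}{2(\sigma+\rho)} . \tag{5}$$

**Proof.** Put $h=\pi^2/\log(16/\varepsilon)$ and $u_k=e^{kh}$. The $k$th summand of $c(e^x)$ is $(h/\pi)\operatorname{sech}(kh-x)$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, so Poisson summation gives

$$\frac h\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-x)=1+2\sum_{j\ge1}\operatorname{sech}(\pi^2j/h)\cos(2\pi jx/h).$$

This is within $\varepsilon/2$ of 1. Keep the indices with $\log\alpha-T\le kh\le\log\beta+T$, where $T=\log(10/\varepsilon)$. The discarded terms are positive. For $e^x\in[\alpha,\beta]$ they sum to at most

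$$\frac{4he^{-T}}{\pi(1-e^{-h})}\le5e^{-T}=\varepsilon/2 .$$

Equation (5) follows from

$$\frac1{(\sigma+\mathrm iu)(\rho-\mathrm iu)}=\frac1{\sigma+\rho}\Big(\frac1{\sigma+\mathrm iu}+\frac1{\rho-\mathrm iu}\Big).\qquad∎$$

Now let $\Theta=G_1\otimes K_1+G_2\otimes K_2$ have positive definite factors. Suppose the eigenvalues of $K_2^{-1}K_1$ and $G_1^{-1}G_2$ lie in $[\alpha,\beta]$. Diagonalizing each pair by a real congruence and applying (5) gives

$$(1-\varepsilon)\Theta^{-1}\preceq\frac h\pi\operatorname{Re}\sum_ku_k\,(G_2-\mathrm iu_kG_1)^{-1}\otimes(K_1+\mathrm iu_kK_2)^{-1}\preceq(1+\varepsilon)\Theta^{-1}. \tag{6}$$

Each node contributes two real terms.

**Theorem 4 (Tractable patterns).** *Complete patterns are tractable for Kronecker KRR, and signed staircases are tractable for two-step KRR. The constant in the running time $O(n^\omega N)$ does not depend on the pattern.*

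**Proof.** For a complete pattern, discard the objects without labels. Adding $\varepsilon/(9\kappa^2)$ times the identity to $K$ and $G$ increases $\Gamma^{\rm KK}$ by at most $(\varepsilon/3)\Gamma^{\rm KK}$. All factors are then positive definite, and the relevant eigenvalues and their reciprocals are $(\kappa/\varepsilon)^{O(1)}$. Apply (6) with accuracy $\varepsilon/3$.

For a signed staircase, list the distinct values of $|x_i|$ and $|y_j|$ in increasing order, and group instances and tasks accordingly. Block $(k,l)$ is fully labeled if $k<l$ and unlabeled if $k>l$. Factor

$$K+\lambda_dI=LDL^\top,\qquad G+\lambda_tI=MEM^\top .$$

Here $D$ and $E$ are block diagonal, $L$ is block lower triangular, and $M$ is block upper triangular. The diagonal blocks of $L$ and $M$ are identities. Put $\Phi=M\otimes L$.

The map $\Phi^\top:A\mapsto L^\top AM$ preserves the space of matrices supported on $\Omega$. To see this, note that a block $(k,l)$ with $k\le l$ contributes itself unchanged. Its other contributions go to blocks $(k',l')\ne(k,l)$ with $k'\le k$ and $l'\ge l$, and these are fully labeled. We may therefore substitute $A'=\Phi^\top A$ in (2), which gives

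$$\mathcal T_\Omega(\Gamma^{\rm TS})=\Phi^{-\top}\,\mathcal T_\Omega(E\otimes D)\,\Phi^{-1}.$$

The middle map acts on each block separately. It is $E_l^{-1}\otimes D_k^{-1}$ for $k<l$ and zero for $k>l$.

On block $(k,k)$, let $S$ and $S'$ be the diagonal matrices of the signs of $x_i$ and $y_j$. Then $\Pi=(I+S'\otimes S)/2$ projects onto the labeled entries. Consider

$$\Theta=\tfrac12E_k\otimes D_k+\tfrac12(S'E_kS')\otimes(SD_kS).$$

It equals $\Pi(E_k\otimes D_k)\Pi+(I-\Pi)(E_k\otimes D_k)(I-\Pi)$, so the training map on this block is $\Pi\Theta^{-1}\Pi$. The matrices $D_k$ and $E_k$ are Schur complements of principal submatrices, and their spectra lie in $[1/\kappa,2\kappa]$. Thus (6) applies with $O(N)$ nodes.

Congruence preserves the inequalities in (6), and a fixed pattern has $O(1)$ blocks. This gives the accuracy and the number of terms. The factorizations and all off-diagonal blocks together cost $O(n^\omega)$. If diagonal block $k$ has $n_k$ rows and columns in total, the rest costs $O(N\sum_kn_k^\omega)=O(Nn^\omega)$. ∎

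### 5.2 Hold-out computation for the Kronecker model

From now on the labels are complete. For nonreal $\mu,\mu'$, define the two-step predictor

$$f^{\rm TS}_{\mu,\mu'}(d,t)=\mathbf k^\top(K+\mu I)^{-1}Y(G+\mu'I)^{-1}\mathbf g ,$$

and let $f^{\rm KK}_\lambda$ be the Kronecker predictor.

**Theorem 5.** *There are $h$ and $O(N)$ nodes $u_k$, depending only on $\kappa$ and $\varepsilon$, such that every $\kappa$-bounded complete problem and every test pair satisfy*

$$\Big|f^{\rm KK}_\lambda(d,t)+\frac h\pi\sum_k\operatorname{Im}f^{\rm TS}_{\mathrm iu_k,\ \mathrm i\lambda/u_k}(d,t)\Big|\le\varepsilon\sqrt{\frac{k(d,d)\,g(t,t)}\lambda}\ \|Y\|_F . \tag{7}$$

**Proof.** Apply Lemma 5 to $[\alpha,\beta]=[\varepsilon^2/\kappa^2,\ \kappa/\varepsilon^2]$. For $\sigma,s>0$, take $\rho=\lambda/s$ in (5) and divide by $s$. This gives

$$-\frac h\pi\sum_k\operatorname{Im}\frac1{(\sigma+\mathrm iu_k)(s+\mathrm i\lambda/u_k)}=\frac{c(\sigma)+c(\lambda/s)}{2(\sigma s+\lambda)} .$$

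Since the kernels are positive semidefinite, $\mathbf k=K^{1/2}x$ and $\mathbf g=G^{1/2}y$ with $\|x\|^2\le k(d,d)$ and $\|y\|^2\le g(t,t)$. Expand both predictors in eigenbases of $K$ and $G$. By Cauchy–Schwarz, it suffices to show, for all positive eigenvalues $\sigma$ and $s$, that

$$\frac{\sqrt{\sigma s}}{\sigma s+\lambda}\ \Big|1-\frac{c(\sigma)+c(\lambda/s)}2\Big|\le\frac{\varepsilon}{\sqrt\lambda}.$$

If $\sigma s\le\varepsilon^2\lambda$, the first factor is at most $\varepsilon/\sqrt\lambda$ and the second is at most 1. Otherwise $\sigma$ and $\lambda/s$ both lie in $[\alpha,\beta]$. The first factor is then at most $1/(2\sqrt\lambda)$ and the second is at most $\varepsilon$. ∎

**Corollary 2 (Settings B, C and D).** *Partition the instances and the tasks into arbitrary folds. All hold-out predictions of Kronecker KRR in Settings B, C and D can be computed, each with error at most the right side of (7), in $O(n^\omega N)$ operations.*

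**Proof.** Deleting folds leaves a complete $\kappa$-bounded problem, so Theorem 5 applies to every subproblem with the same nodes. It remains to compute the hold-out predictions of one two-step model in $O(n^\omega)$ operations. We check that the shortcut of Stock et al. (2016) extends to nonreal parameters and general folds.

Let $R=(K+\mu I)^{-1}$. All principal submatrices of $K+\mu I$ are invertible, and hence so are those of $R$. For a fold $F$, the identity $R(K+\mu I)=I$ gives

$$K_{F,F^c}(K_{F^c,F^c}+\mu I)^{-1}=-R_{F,F}^{-1}R_{F,F^c}.$$

The hold-out weights for all instances are therefore the rows of $L^k=I-\operatorname{blockdiag}(R_{F,F})^{-1}R$. Define $L^g$ in the same way for tasks. The predictions in Setting D are $L^kY(L^g)^\top$. Those in Setting B are $L^kY(G+\mu'I)^{-1}G$, and Setting C is symmetric. ∎

For leave-one-out, the approximation can be removed. Setting B is elementary: diagonalizing $G$ splits the problem into $q$ single-task regressions, and the classical leave-one-out formula applies to each. Setting C is symmetric. Setting D needs a different argument, because both eigenbases change with the held-out pair.

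**Theorem 6 (Setting D).** *Let $m,q\ge2$. Given the eigendecompositions of $K$ and $G$, all $mq$ zero-shot leave-one-out predictions of Kronecker KRR can be computed exactly in $O(n^3\log^2n)$ operations.*

**Proof.** We use two standard consequences of the fast Fourier transform (von zur Gathen and Gerhard, 2013, Chapters 10 and 11). A sum of $n$ fractions with linear or constant denominators can be put over the product of its denominators in $O(n\log^2n)$ operations. Multiplication and inversion modulo a polynomial of degree $O(n)$ can be done within the same bound.

Fix $(i,j)$. Let $K',G',Y'$ be the matrices with instance $i$ and task $j$ deleted, and let $\mathbf k,\mathbf g$ be the kernel vectors of the deleted objects. Put

$$p(z)=\det(zI-K'),\qquad r(z)=\det(zG'+\lambda I),$$

$$\varphi(z)=\mathbf k^\top(zI-K')^{-1}Y'(zG'+\lambda I)^{-1}\mathbf g .$$

The roots of $p$ are nonnegative and those of $r$ are negative. The residue of $1/((z-\sigma)(zs+\lambda))$ at $z=\sigma$ is $1/(\sigma s+\lambda)$. Expanding in eigenbases shows that the desired prediction is the sum of the residues of $\varphi$ at the roots of $p$.

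The function $w=pr\varphi$ is a polynomial of degree at most $2n$. Let $v=wr^{-1}\bmod p$. Then $\varphi-v/p$ has no pole at a root of $p$. Since $p$ is monic of degree $m-1$, the prediction is the coefficient of $z^{m-2}$ in $v$. It therefore suffices to compute $p$, $r$ and $w$ in $O(n\log^2n)$ operations.

Let $R=(zI-K)^{-1}$ and $T=(zG+\lambda I)^{-1}$. Cramer's rule gives

$$p=R_{ii}\det(zI-K),\qquad r=T_{jj}\det(zG+\lambda I).$$

Without its diagonal entry, row $i$ of $R$ is $R_{ii}\mathbf k^\top(zI-K')^{-1}$. Likewise, column $j$ of $T$ is $-zT_{jj}(zG'+\lambda I)^{-1}\mathbf g$. Hence

$$-zR_{ii}T_{jj}\,\varphi=(RYT)_{ij}-R_{ii}(YT)_{ij}-(RY)_{ij}T_{jj}+R_{ii}Y_{ij}T_{jj}. \tag{8}$$

Only the first term on the right is a double sum over eigenvalues. The model trained on all the data removes this double sum. Its parameter matrix $A$ satisfies

$$Y=KAG+\lambda A=A(zG+\lambda I)-(zI-K)AG,$$

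so that $RYT=RA-AGT$.

We thus need only the six functions

$$R_{ii},\quad (RY)_{ij},\quad (RA)_{ij},\qquad T_{jj},\quad (YT)_{ij},\quad (AGT)_{ij}.$$

Each is a sum of at most $n$ fractions with linear or constant denominators. For example, if $K=U\operatorname{diag}(\sigma_a)U^\top$, then

$$(RA)_{ij}=\sum_a\frac{U_{ia}(U^\top A)_{aj}}{z-\sigma_a}.$$

After $O(n^3)$ preprocessing, each numerator takes one multiplication. Put the first three functions over $\det(zI-K)$ and the last three over $\det(zG+\lambda I)$. This yields $p$ and $r$, and multiplying (8) by both determinants yields $-zw$. The cost is $O(n\log^2n)$ per pair. ∎

### 5.3 Updating with new instances and tasks

Theorem 5 also makes the Kronecker model updatable. For each node, store $R=(K+\mu I)^{-1}$, $T=(G+\mu'I)^{-1}$ and $A=RYT$. Suppose an instance $d$ arrives with a full row of labels. Put

$$v=\begin{pmatrix}R\mathbf k\\-1\end{pmatrix},\qquad \xi=k(d,d)+\mu-\mathbf k^\top R\mathbf k .$$

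Block inversion gives

$$R_{\rm new}=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\frac{vv^\top}\xi,\qquad A_{\rm new}=\begin{pmatrix}A\\0\end{pmatrix}+\frac{v\,(v^\top Y_{\rm new}T)}\xi .$$

New tasks are handled symmetrically. Each update costs $O(n^2N)$ operations over all nodes, and (7) continues to hold as long as the problem stays $\kappa$-bounded.

## 6. Conclusions and perspectives

We have located the computational difference between the two methods. On complete data, their costs for training, hold-out validation and updating agree up to logarithmic factors. On incomplete data, they differ exactly on the signed staircases, where the two-step method is tractable and the Kronecker method is universal. Beyond that class both are universal.

The reductions and the lower bound on the number of terms are unconditional. A quartic lower bound on running time follows only if sparse systems require quadratic time. The hard instances have large polynomial condition numbers, so they are consistent with the success of iterative solvers on well-conditioned data. Theorem 6 concerns exact arithmetic, and we have not analyzed its numerical stability.

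It remains to determine the common exponent of the universal patterns. It would also be useful to classify patterns for the transductive two-step objective of Stock et al. (2016), which is a different extension of the method to missing labels, and for label arrays with more than two indices.
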